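# Extremes of Random Walk Sampling in Spatial Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of the largest degree that a stationary random walk sees in $n$ steps on a spatial scale-free network. If the degrees have tail index $\beta$, the sampled degrees have tail index $\beta-1$, and consecutive samples are asymptotically independent in the tail. This suggests extremal index one and a maximum of order $n^{1/(\beta-1)}$. We prove that the extremal index is zero. The maximum nevertheless has a Fréchet limit, with a new index $\kappa\in(\beta-1,\beta)$. We compute $\kappa$, which has three phases, and identify the norming constants, including a logarithmic factor in one phase. If the walk also makes uniform jumps with a small parameter $\varepsilon$, its extremal index is asymptotic to a constant times a fractional power of $\varepsilon$. The results hold conditionally on the graph and assume no mixing condition.

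**Key-words:** network sampling, extremal index, scale-free percolation, first hitting time, capacity.

## 1 Introduction

Measured networks usually have heavy-tailed degrees and many triangles. A standard way to model both features is to give each node a weight and a position, and to favour edges between nodes that are heavy or close [6, 10]. A large network is often accessible only to a crawler, and one of the crawler's basic tasks is to find nodes of large degree [2]. Let $X_1,X_2,\dots$ be the degrees of the nodes that it visits, and let $M_n=\max(X_1,\dots,X_n)$.

Avrachenkov, Markovich and Sreedharan [1] proposed to describe $M_n$, and to compare samplers, through the extremal index (EI) of extreme value theory [16]. Since our graph grows with the threshold, we use the following form of this notion. Here $\mathrm P_G$ is the law of the stationary sampler given the graph $G$.

**Definition 1.** Suppose that $\mathrm P_G(X_1>u)/\overline F(u)\to1$ in probability. The sampler has *extremal index $\theta(u)$ at level $u$* if
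$$\sup_{n\ge1}\big|\mathrm P_G(M_n\le u)-e^{-n\theta(u)\overline F(u)}\big|\to0\quad\text{in probability.}$$
The EI is the limit of $\theta(u)$.

Under two mixing conditions, the EI equals $\lim_u\mathrm P(X_2\le u\mid X_1>u)$. It is evaluated in this way in [1], with the walk approximated by a Markov chain on degrees. In such a description the dependence between samples changes the maximum only by a constant factor. We study the walk on the graph itself, and find that it changes the exponent.

The closest rigorous result is due to Kiwi, Schepers and Sylvester [15]. They determine commute times between two given nodes of a hyperbolic random graph, up to polylogarithmic factors. In our notation, they find that a node of degree $u$ has conductance about $u^{\beta(2-\beta)}$. This is the exponent that appears in Phase I below. Anomalous first passage to hubs has also been studied in physics [13]. For spatial scale-free graphs there are results on transience [12], on mixing times [8], and on the largest degree in a window [5]. To our knowledge, no limit law for the sampled maximum was known.

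### Our contributions

We work on a $d$-dimensional torus, with weights of tail index $\beta>1$ and edge probabilities $\min(1,W_xW_y/|x-y|^d)^\alpha$, where $1<\alpha\le\infty$. Put
$$a=\min(\alpha,\beta),\qquad \sigma=\min\Big(a-1,\frac2d\Big),\qquad \kappa=\beta-1+\frac{\sigma(a-1)}{a-\sigma}.\tag{1}$$
Throughout we assume $\sigma<1$, which means $d\ge3$ or $a<2$. We also exclude the boundaries $\alpha=\beta$ and $a=1+2/d$. Three phases remain.

| Phase | Condition | $\kappa$ | $\ell(u)$ |
|---|---|---|---|
| I (heavy nodes) | $\beta<\alpha$, $\ \beta<1+2/d$ | $\beta(\beta-1)$ | $\log u$ |
| II (long edges) | $\alpha<\beta$, $\ \alpha<1+2/d$ | $\beta-1+(\alpha-1)^2$ | $1$ |
| III (diffusive) | $a>1+2/d$ | $\beta-1+\frac{2(a-1)}{ad-2}$ | $1$ |

Theorem 1 shows that the simple random walk satisfies
$$\mathrm P_G(M_n\le u)=\exp\big(-c\,n\,u^{-\kappa}\ell(u)^{\beta-1}\big)+o_P(1),$$
uniformly in $n$, with an identified constant $c$.$^{(a)}$ The only requirement on the size of the graph is that it contain many nodes of degree above $u$. In particular, $n$ may be far below the mixing time. It follows that $M_n$ has a Fréchet limit of index $\kappa$, although $\overline F(u)\asymp u^{1-\beta}$. The EI is zero, while the bivariate formula gives one.

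Theorem 2 treats the random walk with jumps of [3]. With jump parameter $\varepsilon\to0$, its extremal index is asymptotic to a constant times $\varepsilon^{1-1/a}$. This holds down to the order of $\varepsilon$ at which the two theorems give the same hitting rate.

The mechanism is screening. Most neighbours of a hub lie in a region from which the walk returns to the hub many times before it escapes. Only edges that reach beyond this region help the walk to find the hub. We show that, on the scale of the region, the capacity of the hub converges to the value of a continuum variational problem, and that the capacities of different hubs add. The second step follows the idea used for domains with many small holes [7].

Section 2 contains general tools. Section 3 describes the model and proves resistance estimates. The capacity of a hub is computed in Section 4, and the two theorems are proved in Section 5. Section 6 gives applications and Section 7 concludes.

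## 2 Calculation of first hitting times

For a finite connected network with conductances $c_{xy}$, put $c_x=\sum_yc_{xy}$ and $\mathcal E(f)=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2$. Graphs have unit conductances. For a signed measure $\chi$ of total mass zero, let
$$\mathcal R(\chi)=\sup_f\{2\langle\chi,f\rangle-\mathcal E(f)\}.$$
This quadratic form is the least energy of a flow with divergence $\chi$. It decreases when conductances increase, and $\langle\chi,f\rangle^2\le\mathcal R(\chi)\mathcal E(f)$. The effective resistance between $x$ and $y$ is $\mathcal R(\delta_x-\delta_y)$; see [17].

A subscript $B$ on $\mathcal E$ or $\mathcal R$ refers to the subgraph induced on $B$. We write $U_B$ for the uniform law on $B$, and $f_B$ for the average of $f$ over $B$.

We start from a standard form of the Dirichlet principle (cf. [4]).

**Proposition 1.** *Let $T\ge0$ be the first time at which the stationary walk is in a set $H$. For $\lambda>0$,*
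$$\mathrm E(1+\lambda)^{-T}=\frac{\mathcal Q}{\lambda\sum_xc_x},\qquad \mathcal Q=\min\Big\{\mathcal E(f)+\lambda\sum_xc_xf(x)^2:\ f=1\text{ on }H\Big\}.$$

*Proof.* The function $f(x)=\mathrm E_x(1+\lambda)^{-T}$ equals one on $H$. The expression $\sum_yc_{xy}(f(x)-f(y))+\lambda c_xf(x)$ vanishes off $H$, so $f$ is the minimizer. Summing this expression against $f$ gives $\mathcal Q$. Summing it against the constant $1$ gives the same number, and also gives $\lambda\sum_xc_xf(x)$. ∎

### 2.1 Replacement of random edges

A rare edge cannot be replaced by its mean, because it acts in series with the resistance around its endpoints. The next lemma takes this into account by a Lindeberg-type exchange. Write $\nabla_ef$ for the increment of $f$ along a pair $e$.

**Lemma 1.** *Let $\mathcal H$ be the energy of a connected network plus a linear functional. Let $\mathcal K$ be a convex set on which the minima below are attained. Let $e_1,\dots,e_n$ be pairs of nodes, and let $\eta_i$ be independent Bernoulli$(p_i)$ variables. Suppose that $0\le c_i\le p_i/(1+R_i)$, where $R_i$ is the resistance across $e_i$ after conductances $c_1,\dots,c_{i-1}$ have been added on $e_1,\dots,e_{i-1}$. Then*
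$$\mathrm E\min_{\mathcal K}\Big(\mathcal H(f)+\sum_i\eta_i(\nabla_{e_i}f)^2\Big)\ge\min_{\mathcal K}\Big(\mathcal H(f)+\sum_ic_i(\nabla_{e_i}f)^2\Big).$$
*If the functions in $\mathcal K$ take values in $[0,1]$, the random minimum has variance at most $\sum_ip_i$.*

*Proof.* Replace $\eta_i$ by $c_i$ for $i=1,\dots,n$ in turn, conditioning on the later variables. Let $\mathcal H'$ be the current functional without its $i$th term. Let $f_0$ minimize it, and put $\Delta=\nabla_{e_i}f_0$. Since $\mathcal K$ is convex, $\mathcal H'(f)-\mathcal H'(f_0)$ is at least the energy of $f-f_0$, and hence at least $(\nabla_{e_i}f-\Delta)^2/R_i$. A unit conductance on $e_i$ therefore raises the minimum by at least
$$\min_s\{s^2+(s-\Delta)^2/R_i\}=\Delta^2/(1+R_i).$$
A conductance $c_i$ raises it by at most $c_i\Delta^2$. This proves the inequality. For $[0,1]$-valued functions, each $\eta_i$ changes the minimum by at most one, and the Efron–Stein inequality bounds the variance. ∎

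### 2.2 Averaging

**Lemma 2.** *Let $(Y_x)$ be an integrable stationary ergodic field on $\mathbb Z^d$. Let $B$ be cubes with $|B|\to\infty$, and let $\delta\to0$. Then*
$$\sum_{x\in B}(Y_x-\mathrm EY_0)\varphi(x)=o_P(|B|),$$
*uniformly over functions $|\varphi|\le1$ whose nearest-neighbour energy in $B$ is at most $\delta|B|$.*

*Proof.* By truncation we may assume that $Y$ is bounded. Cut $B$, up to a negligible remainder, into cubes of side $k$. By the Poincaré inequality, replacing $\varphi$ by its average on each cube changes the sum by $O(k\sqrt\delta\,|B|)$. The supremum of the new sum has expectation at most $|B|\,\mathrm E|Y_{[1,k]^d}-\mathrm EY_0|$. Let $k\to\infty$ and use the mean ergodic theorem. ∎

## 3 Spatial scale-free networks

### 3.1 Description of the model

The nodes of $G$ are the $N=L^d$ points of $(\mathbb Z/L\mathbb Z)^d$, with the Euclidean torus distance. They have independent weights with $\mathrm P(W>w)=w^{-\beta}$ for $w\ge1$. Given the weights, distinct nodes are joined independently with probability
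$$g\big(W_xW_y/|x-y|^d\big),\qquad g(s)=\min(1,s)^\alpha .$$
For $\alpha=\infty$, $g$ is the indicator of $[1,\infty)$. This is scale-free percolation [10] with the connection kernel of geometric inhomogeneous random graphs [6]. Lattice neighbours are always joined.

We realize the edges with independent uniform variables, so that lowering the probabilities produces a subgraph. Let $\mathcal G$ be the same model on $\mathbb Z^d$. The two models agree on cubes of side at most $L/2$.

Integration gives $\mathrm Eg(sW)\le Cs^a$. If $\alpha>\beta$, it also gives
$$\mathrm Eg(sW)\sim b\,s^\beta\quad(s\to0),\qquad b=\int_0^\infty g(y)\beta y^{-\beta-1}dy=\frac{\alpha}{\alpha-\beta},\tag{2}$$
with $b=1$ for $\alpha=\infty$.

In Phases I and II it follows that $\mathrm P(x\sim y,\,W_x\le v)\le C\ell(v)|x-y|^{-ad}$. In Phase III, the bound $g(s)\le s^{a'}$ with $1+2/d<a'<a$ gives $\sum_y|y|^2\mathrm P(0\sim y)<\infty$. Thus, in every phase,
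$$\sum_y\min(1,|y|/s)^2\,\mathrm P(0\sim y,\,W_0\le v)\le C\ell(v)s^{-\sigma d},\qquad s\ge1.\tag{3}$$

Let $D_x$ be the degree of $x$, and let $\mu<\infty$ be the mean degree in $\mathcal G$. Discarding edges longer than a large constant shows that the degrees in $G$ are uniformly integrable, and that $N^{-1}\sum_xD_x\to\mu$ in probability.

Given $W_x=w$, the degree $D_x$ is a sum of independent Bernoulli variables. Its mean is at most $Cw$. For $1\ll w\ll N$ the mean is asymptotic to $\nu w$, where
$$\nu=\omega_d\,\frac{\alpha}{\alpha-1}\,\frac{\beta}{\beta-1}$$
and $\omega_d$ is the volume of the unit ball.

For a weight threshold $v\to\infty$, we call the nodes of $H_v=\{x:W_x>v\}$ *hubs*. Define the screening volume, the screening radius and the capacity scale by
$$V=\big(v^a/\ell(v)\big)^{1/(a-\sigma)},\qquad R=V^{1/d},\qquad \Gamma=V^{1-\sigma}\ell(v)=V(v/V)^a.\tag{4}$$
In every phase, $v\ll V\ll v^\beta$ and $\Gamma=o(V)$.

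### 3.2 Resistance estimates

A *box* is a lattice rectangle whose side ratios are bounded by a fixed constant. Write $B_k(x)=x+[-k,k]^d$.

**Lemma 3.** *Assume Phase II or III, and fix $\delta>0$. In a cube $\Lambda$ of side $n\ge1/\delta$, keep only the edges of length at most $\delta n$ that would be present if all weights were one. In this graph, for all boxes $P,P'\subset\Lambda$ with sides at least $k$,*
$$\mathrm E\,\mathcal R(U_P-U_{P'})\le C_\delta k^{-d(1-\sigma)}.$$
*In Phase III the lattice edges suffice.*

*Proof.* By splitting the boxes and using convexity, we may assume that their diameters are at most a small multiple of $\delta n$. Link them by a chain of boxes with $O_\delta(1)$ boxes of each dyadic size $j$ above their own. Choose the chain so that consecutive boxes have comparable size and lie in a common box of diameter at most $\min(Cj,\delta n)$.

Since $\sqrt{\mathcal R}$ is a norm and $\sigma<1$, a bound $Cj^{-d(1-\sigma)}$ for consecutive boxes is enough. In Phase III this bound is the lattice Poincaré inequality.

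In Phase II, first consider the deterministic network that has the lattice edges and conductance $c|x-y|^{-\alpha d}$ on the other admissible pairs, where $c\le1$. For consecutive boxes $S,S'$, Jensen's inequality gives
$$(f_S-f_{S'})^2\le Cc^{-1}j^{\alpha d-2d}\mathcal E(f)=Cc^{-1}j^{-d(1-\sigma)}\mathcal E(f).$$
So the assertion holds for this network.

We transfer it by Lemma 1, with linear term $-2\langle U_P-U_{P'},f\rangle$ and with the pairs ordered by increasing length. To check the hypothesis for a pair $e$, join each endpoint to a box of side $k_0$ through the lattice. Then use a chain as above whose boxes are small enough to involve only pairs shorter than $e$. If $|e|\le Ck_0$, use the lattice alone. The resistance across $e$ is thus at most
$$Ck_0+Cc^{-1}k_0^{-d(1-\sigma)}.$$
Choose $k_0$ large and then $c$ small, so that this is at most $c^{-1}-1$. ∎

In $\mathcal G$, define the wired form $\mathcal R^{\rm w}(\chi)$ by taking the supremum over finitely supported $f$. It makes sense for $\chi$ of any total mass. The resistance from $x$ to infinity is $r_x=\mathcal R^{\rm w}(\delta_x)$.

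**Lemma 4.** *In Phases II and III, $r_x<\infty$ almost surely, and*
$$\lim_{k\to\infty}\lim_{n\to\infty}\mathcal R_{B_n(x)}(\delta_x-U_{B_k(x)})=r_x\quad\text{in probability.}$$

*Proof.* Let $\mathcal R^{\rm f}=\lim_n\mathcal R_{B_n(0)}$, so that $\mathcal R^{\rm f}\ge\mathcal R^{\rm w}$. We show that they are equal by the usual amenability argument [17].

Foster's identity states that the resistances across the edges of a finite connected graph sum to the number of nodes minus one. Apply it to a cube $B$, and to $B$ with its exterior contracted to one node. By monotonicity, the free resistances of the edges inside $B$ sum to at most $|B|-1$, and the wired resistances of the edges meeting $B$ sum to at least $|B|$. So the sum of $\mathcal R^{\rm f}-\mathcal R^{\rm w}$ over the edges inside $B$ is at most the number of edges leaving $B$. This number has mean $o(|B|)$.

By stationarity, the difference vanishes across every edge. Being a nonnegative quadratic form, it then vanishes on all finitely supported $\chi$ of mass zero.

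The averages of a finitely supported function over growing cubes tend to zero. Summing Lemma 3 along cubes of doubling size therefore gives $\mathrm E\mathcal R^{\rm w}(U_{B_k(x)})\le Ck^{-d(1-\sigma)}$. Both assertions now follow from the triangle inequality for $\sqrt{\mathcal R^{\rm w}}$. ∎

### 3.3 Heavy nodes

In Phase I, transport over long distances takes place between rare heavy nodes. We show that a function of moderate energy has the same average on these nodes as on all nodes.

**Lemma 5.** *Assume Phase I and fix a small $\eta>0$. Let $P$ be a box with $V/\log v\le|P|\le V\log^2v$, and let $V^\eta\le w\le V^{1/\beta-\eta}$. Let $S\subset P$ contain the nodes independently, each with probability $q\ge\eta w^{-\beta}$, and suppose that all its members have weight at least $w$. There is $c>0$ such that, with probability at least $1-e^{-V^c}$,*
$$|f_S-f_P|\le V^{-c}\quad\text{for all }f:P\to[0,1]\text{ with }\mathcal E_P(f)\le\Gamma\log v .$$

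*Proof.* Choose $\gamma\in(\beta,2)$ with $\gamma(1/\beta-\eta)<1$. Put $w_0=w$ and $w_{i+1}=w_i^{\gamma-1}$. Stop at the first index $k$ with $w_k^\gamma\le V^{(\beta-1)/3}$. Then $k$ is bounded, and $w_k$ is at least a fixed power of $V$. Let $S_0=S$, and let $S_i=\{x\in P:W_x\ge w_i\}$ for $i\ge1$.

Repeated bisection gives nested partitions $\Pi_i$ of $P$ into boxes of volume comparable to $w_i^\gamma$ and with $(\text{diameter})^d\le w_i^\gamma$. The expected number of points of $S_i$ in such a box is at least $cw_i^{\gamma-\beta}$. By Chernoff's bound, with the stated probability all these numbers are within a factor $1\pm V^{-c}$ of their means. Fix such a graph.

Let $o$ be uniform in $P$. Given $o$, choose the points $Z_i$ independently, with $Z_i$ uniform among the points of $S_i$ in the box of $\Pi_i$ that contains $o$. The law of $Z_0$ is within $CV^{-c}$ of $U_S$ in total variation.

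Since $w_iw_{i+1}=w_i^\gamma$, the nodes $Z_i$ and $Z_{i+1}$ are equal or adjacent. Each value of this pair has probability at most
$$C\,w_i^{\beta-\gamma}\,w_{i+1}^\beta/|P|=C\,w_i^{\gamma(\beta-1)}/|P|.$$
As $\Gamma=V^{2-\beta}\log v$, we obtain
$$\mathrm E\big(f(Z_i)-f(Z_{i+1})\big)^2\le C(w^\gamma/V)^{\beta-1}\log^3v.$$
Finally, $Z_k$ and $o$ lie in one box of volume $O(w_k^\gamma)$. A lattice path in that box gives
$$\mathrm E(f(Z_k)-f(o))^2\le Cw_k^{2\gamma}\mathcal E_P(f)/|P|\le CV^{-(\beta-1)/3}\log^3v.$$
The triangle inequality finishes the proof. ∎

We also need to count the edges between heavy nodes. On the event $W,W'\le y$, the product of two independent weights has density $\beta^2z^{-\beta-1}\log\min(z,y^2/z)$ on $[1,y^2]$. In Phase I, for $V^{1/2+\eta}\le y\le v$ and fixed $\zeta>0$, dominated convergence gives
$$\mathrm E\Big[g\Big(\frac{WW'}{\zeta V}\Big);\ W,W'\le y\Big]\sim b\beta\,(\zeta V)^{-\beta}\log\frac{y^2}{V}.\tag{5}$$
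The share of this expectation that comes from $WW'\notin[\eta' V,V/\eta']$ tends to zero with $\eta'$.

The next lemma connects the screening scale with the scale on which hubs occur.

**Lemma 6.** *Fix $M$ and $C_0$. Let $\Lambda$ be a cube of volume asymptotic to $Mv^\beta$. Let $B\subset\Lambda$ be a cube of side asymptotic to $KR$, whose position may depend on the weights. In every phase,*
$$\sup\{|f_B-f_\Lambda|:\ 0\le f\le1,\ \mathcal E_\Lambda(f)\le C_0\Gamma\}\to0$$
*in probability, as $v\to\infty$ and then $K\to\infty$.*

*Proof.* In Phases II and III, the graph of Lemma 3 is independent of the weights. Hence $\mathrm E\mathcal R_\Lambda(U_B-U_\Lambda)\le CK^{-d(1-\sigma)}/\Gamma$, which suffices.

In Phase I, link $B$ to $\Lambda$ by $O(\log\log v)$ nested cubes of doubling side. Let $P\subset P'$ be consecutive cubes. For each dyadic $w\in[V^{1/2+\eta},V^{1/2+2\eta}]$, with $\eta$ small, put $w'=\operatorname{diam}(P')^d/w$. The nodes of $P$ with weight in $[w,2w)$ are all joined to the nodes of $P'$ with weight in $[w',2w')$.

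This gives at least $c\log v$ edge-disjoint complete bipartite graphs, each with at least $c|P|^{2-\beta}$ edges. By a union bound, these counts and Lemma 5 hold simultaneously for all positions of the cubes. Jensen's inequality gives
$$\mathcal E_\Lambda(f)\ge c|P|^{2-\beta}\log v\,\big(|f_P-f_{P'}|-2V^{-c}\big)_+^2 .$$
Summing along the chain yields $|f_B-f_\Lambda|\le CK^{-d(2-\beta)/2}+o(1)$. ∎

## 4 Capacity of a hub

### 4.1 The limiting problem

The limit involves two constants. The constant $b$ measures the strength of the edges at the hub. It is given by (2) if $\alpha>\beta$, and by
$$b=\mathrm E\frac{W_0^\alpha}{1+r_0}\qquad\text{if }\alpha<\beta .$$
The constant $A$ measures the conductivity of the rest of the graph. We set
$$A=b\beta(2-\beta)\ \text{ in Phase I},\qquad A=\mathrm E\frac{(W_0W_0')^\alpha}{1+r_0+r_0'}\ \text{ in Phase II},$$
where $(W_0',r_0')$ is an independent copy of $(W_0,r_0)$. A similar local correction of long edges appears in the work of Crawford and Sly on long-range percolation [9].

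In Phase III we use the classical corrector construction [14]. Consider stationary antisymmetric functions on the oriented edges of $\mathcal G$, with inner product $\frac12\mathrm E\sum_{y\sim0}I(0,y)I'(0,y)$. Let $I^i$ be the projection of $(y-x)_i$ onto the orthogonal complement of the gradients of bounded local stationary fields. Orthogonality and the lattice symmetries give
$$\sum_{y\sim x}I^i(x,y)=0,\qquad \langle I^i,I^k\rangle=\langle I^i,(y-x)_k\rangle=A\delta_{ik}.\tag{6}$$
This defines $A$. The lattice edges and Jensen's inequality show that $A\ge1$.

For $\Omega\subset\mathbb R^d$ and a profile $\psi>0$, put
$$\mathcal D_\Omega(\Phi)=\begin{cases}\dfrac A2\displaystyle\iint_{\Omega^2}\frac{(\Phi(\xi)-\Phi(\xi'))^2}{|\xi-\xi'|^{ad}}\,d\xi\, d\xi'&\text{in Phases I and II},\\[3mm] A\displaystyle\int_\Omega|\nabla\Phi|^2&\text{in Phase III},\end{cases}$$
$$\mathcal J_\Omega(\Phi)=\mathcal D_\Omega(\Phi)+b\int_\Omega\psi^a(1-\Phi)^2 .$$
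Let $\Omega_K=[-K/2,K/2)^d$, and let $J_K(\psi)$ be the infimum of $\mathcal J_{\Omega_K}$ over functions of mean zero.

A hub of weight $tv$ corresponds to the profile $\psi_t(\xi)=t|\xi|^{-d}$. Call $\Phi$ *admissible* if it is smooth and compactly supported, takes values in $[0,1]$, and equals one near the origin. Let $\operatorname{cap}(t)$ be the infimum of $\mathcal J_{\mathbb R^d}$ over admissible functions, for the profile $\psi_t$.

**Lemma 7.** *We have $\operatorname{cap}(t)=\operatorname{cap}(1)t^{\beta-\kappa}\in(0,\infty)$ and $\liminf_{K\to\infty}J_K(\psi_t)\ge\operatorname{cap}(t)$.*

*Proof.* Dilation by $s$ multiplies the two terms of $\mathcal J$ by $s^{d(1-\sigma)}$ and $s^{d(1-a)}$. Taking $s^{d(a-\sigma)}=t^a$ gives the exponent $a(1-\sigma)/(a-\sigma)=\beta-\kappa$.

Put $p=2/(1-\sigma)$. The Sobolev–Poincaré inequality (see [11] for the fractional case) states that
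$$\|\Phi-\Phi_{\Omega_K}\|^2_{L^p(\Omega_K)}\le C\mathcal D_{\Omega_K}(\Phi).$$
By scaling, $C$ does not depend on $K$. Letting $K\to\infty$, we see that an admissible function of small energy is small in $L^p$. Its potential term is then bounded away from zero. Hence $\operatorname{cap}(t)>0$.

By the same inequality, near-minimizers for $J_K$ have a subsequential weak local limit $\Phi\in L^p(\mathbb R^d)$. Lower semicontinuity gives $\mathcal J_{\mathbb R^d}(\Phi)\le\liminf J_K$. Truncate $\Phi$ to $[0,1]$. Then take its maximum with a bump of radius $\delta$ that equals one near the origin, which costs $O(\delta^{d(1-\sigma)})$. Mollification and a cutoff at infinity approximate the result in $\mathcal D$. They also approximate its potential term, because $\psi_t^a$ is integrable away from the origin. ∎

### 4.2 Lower bound

Fix $K$, and let $B=\mathbb Z^d\cap R\Omega_K$. Let $\psi$ be $\psi_t$ or a positive constant. Given the weights, *mark* the nodes of $B$ independently with probabilities $g(W_x\psi(x/R)v/V)$. We regard the marked nodes as the neighbours of an extra node $*$, held at the value one, and put
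$$\mathcal E^*(f)=\mathcal E_B(f)+\sum_{x\text{ marked}}(1-f(x))^2 .$$

**Proposition 2.** *Uniformly over $f:B\to[0,1]$,*
$$\mathcal E^*(f)/\Gamma\ge J_K(\psi)(1-f_B)^2-o_P(1).$$

*Proof.* **Step 1: coarse graining.** Divide $\Omega_K$ into $2^{jd}$ equal cells. For cells $P,P'$, put $\psi_P=\inf_P\psi$ and $\zeta_{PP'}=\sup_{\xi\in P,\,\xi'\in P'}|\xi-\xi'|^d$. Define
$$\mathcal J_j(\Phi)=\mathcal D_j(\Phi)+b\sum_P|P|\,\psi_P^a(1-\Phi_P)^2 .$$
In Phases I and II, we take
$$\mathcal D_j(\Phi)=A\sum|P||P'|\,\zeta_{PP'}^{-a}(\Phi_P-\Phi_{P'})^2,$$
with the sum over unordered pairs of cells that do not touch. In Phase III, we take
$$\mathcal D_j(\Phi)=A\max_{i\le j}\Big(-2\int\Phi\operatorname{div}\Psi^{(i)}-\int|\Psi^{(i)}|^2\Big),$$
where $(\Psi^{(i)})$ is a $C^1$-dense sequence of smooth vector fields compactly supported in the interior of $\Omega_K$.

The functionals $\mathcal J_j$ are weakly continuous. They increase to $\mathcal J_{\Omega_K}$, by Jensen's inequality and Fatou's lemma for the sums over cells, and by duality in Phase III. So their minima on the weakly compact set $\mathcal K_m=\{0\le\Phi\le1,\ \Phi_{\Omega_K}\le m\}$ increase to the minimum of $\mathcal J_{\Omega_K}$. That minimum is at least $(1-m)^2J_K$, because $\mathcal J$ is a quadratic form in $1-\Phi$.

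Using a finite grid of values of $m$, it is therefore enough to prove, for fixed $j$ and $m$, that
$$\min\{\mathcal E^*(f):0\le f\le1,\ f_B\le m\}\ge\Gamma\big(\min_{\mathcal K_m}\mathcal J_j-o_P(1)\big).\tag{7}$$

Let $\Phi$ be the rescaled step function of $f$, and abbreviate $f_{\mathbb Z^d\cap RP}$ to $f_P$. We bound each part of the energy by the corresponding part of $\mathcal J_j(\Phi)$. Only functions of energy at most $C_0\Gamma$ matter, for a fixed $C_0$. Their lattice energy is $o(V)$, so Lemma 2 applies to them.

By deleting edges, we may replace $\psi(x/R)$ by $\psi_P$ on each cell. In Phases I and II we may also replace $|x-y|^d$ by $\zeta_{PP'}V$ between cells that do not touch.

**Step 2: the case $\alpha<\beta$.** Join $*$ to all nodes of a cube $B'\subset B$ of side $\lfloor\log v\rfloor$. This changes all energies by $o(\Gamma)$, and it gives $\mathcal R(\delta_*-U_{B'})\le1/|B'|$.

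Condition on the weights. In Phase II, condition also on the edges within cells and between touching cells. In Phase III, condition on all edges of $B$. Apply Lemma 1 to the marks and the remaining edges, with $c_e=p_e/(1+R_e)$, where $R_e$ is the resistance across $e$ in the conditioned network. Since $\mathrm E\sum p_e=O(\Gamma)$, the minimum is within $o_P(\Gamma)$ of its conditional mean. It therefore suffices to prove (7) with the conductances $c_e$.

To bound $R_{xy}$, send a flow from $x$ to $U_{B_k(x)}$ inside $B_n(x)$, do the same at $y$, and connect the two uniform laws by Lemma 3. Let $v\to\infty$, then $n\to\infty$, then $k\to\infty$. Lemma 4 gives
$$(R_{xy}-r_x-r_y)_+\to0,\qquad (R_{x*}-r_x)_+\to0$$
in probability, uniformly over the relevant nodes at distance at least $\sqrt R$ from the boundary. For the second limit, connect $U_{B_k(x)}$ to $U_{B'}$.

Since $\mathrm EW^\alpha<\infty$, it follows that $\sum_e\mathrm E(\tilde c_e-c_e)_+=o(\Gamma)$, where
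$$\tilde c_{x*}=\frac\Gamma V\,\psi_P^\alpha\frac{W_x^\alpha}{1+r_x},\qquad \tilde c_{xy}=(\zeta_{PP'}V)^{-\alpha}\frac{W_x^\alpha W_y^\alpha}{1+r_x+r_y}.$$
So we may use $\tilde c$. Lemma 2 with $\varphi=(1-f)^2$, followed by Jensen's inequality, gives the potential term of $\mathcal J_j$.

For the long edges of Phase II, write
$$\frac{W_x^\alpha W_y^\alpha}{1+r_x+r_y}=\int_0^\infty e^{-s}Y_x^sY_y^s\,ds,\qquad Y^s_x=W_x^\alpha e^{-sr_x}.$$
The integrand decreases in $s$, so we can bound the integral from below by finite Riemann sums. For fixed $s$, expand $(f(x)-f(y))^2$ and apply Lemma 2 to $1$, $f$ and $f^2$ on each cell. This gives
$$\sum_{x\in RP,\ y\in RP'}Y_x^sY_y^s(f(x)-f(y))^2\ge V^2|P||P'|(\mathrm EY_0^s)^2(f_P-f_{P'})^2-o_P(V^2).$$
We have $\int_0^\infty e^{-s}(\mathrm EY_0^s)^2ds=A$ and $V^{2-\alpha}=\Gamma$. We thus obtain $\mathcal D_j$, which proves (7) in Phase II.

**Step 3: the marks when $\alpha>\beta$.** Let $S$ be the set of marked nodes of $RP$ with weight at least $\eta V/v$. It contains the nodes independently, with probability $q\sim b_\eta\psi_P^\beta\Gamma/V$, where $b_\eta\to b$ as $\eta\to0$. Hence $|S|/\Gamma\to b_\eta\psi_P^\beta|P|$ in probability. By Jensen's inequality, it remains to show that $f_S-f_P=o_P(1)$ uniformly in $f$.

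In Phase I this follows from Lemma 5, since $V/v=V^{1-1/\beta+o(1)}$ and $0<1-1/\beta<1/\beta$.

In Phase III, partition $\mathbb Z^d\cap RP$ into boxes with sides between $k$ and $2k$, and let $Q(x)$ be the box containing $x$. For large $v$, each $x\in S$ is adjacent to all other nodes of $Q(x)$. Hence
$$\sum_{x\in S}(f(x)-f_{Q(x)})^2\le2k^{-d}C_0\Gamma .$$
Next consider
$$\chi=\sum_{x\in S}(U_{Q(x)}-U_{RP})=\sum_{x\in RP}(\mathbf 1_S(x)-q)(U_{Q(x)}-U_{RP}).$$
The coefficients in the last sum are independent and centred. By Lemma 3, the lattice resistance form satisfies $\mathrm E\mathcal R(\chi)\le C\Gamma k^{2-d}$. The two bounds together give $|f_S-f_P|=O_P(k^{1-d/2})$. Let $k\to\infty$.

**Step 4: the edges of $B$ in Phase I.** Fix cells $P,P'$ that do not touch, and put $\zeta=\zeta_{PP'}$. Divide the weights into classes $[w,(1+\eta)w)$, where $w$ is a power of $1+\eta$. Let $q_w$ be the probability of a class. Consider the pairs of classes with
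$$w,w'\le V^{1/\beta-\eta},\qquad \eta V\le ww'\le V/\eta .$$
Between class $w$ in $RP$ and class $w'$ in $RP'$, lower all edge probabilities to $p=g(ww'/(\zeta V))$. This number is zero or bounded away from zero.

If $p>0$, we get a binomial bipartite graph whose two sides have size at least a power of $V$. By Chernoff's bound, its side sizes and all its degrees are asymptotic to their means, simultaneously for all pairs of classes. Jensen's inequality over its edges and Lemma 5 show that its energy is at least
$$p\,q_wq_{w'}V^2|P||P'|\big((f_P-f_{P'})^2-o(1)\big).$$
These graphs are edge-disjoint. By (5) and $\log V\sim\beta\log v$,
$$\sum_{w,w'}p\,q_wq_{w'}\ge(A-o(1))(\zeta V)^{-\beta}\log v$$
as $v\to\infty$ and then $\eta\to0$. Since $\Gamma=V^{2-\beta}\log v$, we obtain $\mathcal D_j$.

**Step 5: the edges of $B$ in Phase III.** For one of the vector fields $\Psi$, put
$$\iota(x,y)=\frac1{2R}\sum_iI^i(x,y)\big(\Psi_i(x/R)+\Psi_i(y/R)\big).$$
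Apply $s^2\ge2\iota s-\iota^2$ to $s=f(y)-f(x)$ on each edge. This gives
$$\mathcal E_B(f)\ge-2\sum_{x\in B}f(x)\sum_{y\in B,\,y\sim x}\iota(x,y)-\sum_{e\subset B}\iota(e)^2 .$$
By (6) and Taylor's formula, the inner sum equals
$$R^{-2}\sum_{i,k}\partial_k\Psi_i(x/R)\,Y_x^{ik},\qquad Y_x^{ik}=\tfrac12\sum_{y\sim x}I^i(x,y)(y-x)_k,$$
up to an error that is $o(R^{-2})$ in $L^1$, uniformly in $x$. This follows by dominated convergence from $\mathrm E\sum_{y\sim0}|I^i(0,y)||y|<\infty$. The same bound covers the omitted edges that leave $B$, because those with $\iota\ne0$ have length at least $cR$.

We have $\mathrm EY^{ik}_0=A\delta_{ik}$ and $\Gamma=R^{d-2}$. By Lemma 2, the first term is $-2A\Gamma\int\Phi\operatorname{div}\Psi+o_P(\Gamma)$. By (6) and the ergodic theorem, $\sum\iota(e)^2=A\Gamma\int|\Psi|^2+o_P(\Gamma)$. This gives $\mathcal D_j$ and completes the proof of (7). ∎

### 4.3 Upper bound

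We return to the torus. For a hub $z$ of weight $tv$, let $\mathcal E_z$ be the energy in the subgraph induced on $z$ and the nodes that are not hubs. For $K\ge2$, let $\mathcal C_K(z)$ be the minimum of $\mathcal E_z(h)$ over functions with $h(z)=1$ that vanish beyond distance $KRt^{1/d}$ from $z$.

**Proposition 3.** *For all $t\ge1$ we have $\mathrm E[\mathcal C_K(z)\mid W_z=tv]\le Ct\,\Gamma$. For fixed $t$,*
$$\limsup_{K\to\infty}\ \limsup_{v\to\infty}\ \Gamma^{-1}\mathrm E[\mathcal C_K(z)\mid W_z=tv]\le\operatorname{cap}(t).$$

*Proof.* Take $z=0$. For the first bound, use a cutoff that falls linearly from one to zero between the radii $Rt^{1/d}$ and $2Rt^{1/d}$. By (3), the edges not incident with $z$ cost at most $C(tV)^{1-\sigma}\ell(v)\le Ct\Gamma$ in mean. The edges at $z$ cost at most $C\sum_{|x|^d\ge tV}(tv/|x|^d)^a\le Ct\Gamma$.

For the second bound, fix an admissible $\Phi$ and $\eta>0$. In Phases I and II, let $h_0(x)=\Phi(x/R)$. In Phase III, let
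$$h_0(x)=\Phi(x/R)+R^{-1}\sum_i\partial_i\Phi(x/R)\varphi^i_x,$$
where the $\varphi^i$ are bounded local fields for which $(y-x)_i+\varphi^i_y-\varphi^i_x$ is close to $I^i$.

In Phase III, the increment of $h_0$ is $O(|x-y|/R)$ on every edge. On edges of bounded length it equals
$$R^{-1}\sum_i\partial_i\Phi(x/R)\big((y-x)_i+\varphi^i_y-\varphi^i_x\big)+O(R^{-2}).$$
Edge lengths have a finite second moment. So the edges not incident with $z$ cost at most $\Gamma(\mathcal D_{\mathbb R^d}(\Phi)+\eta)$ in mean.

In Phase I the same bound follows from (5) with $y=v$ and dominated convergence, since $\log(v^2/V)\sim(2-\beta)\log v$.

If $\alpha>\beta$, then (2) shows that the edges at $z$ cost $\Gamma\big(b\int\psi_t^a(1-\Phi)^2+o(1)\big)$ in mean. This finishes that case.

Now let $\alpha<\beta$. Call an edge *special* if its length is at least $\delta R$ and both its ends are within $KR/2$ of $z$. In Phase III, we also require it to be incident with $z$. Take $\delta$ small and $K$ large. Then the non-special edges cost at most $\eta\Gamma$ in mean in Phase II, and at most $\Gamma(\mathcal D_{\mathbb R^d}(\Phi)+2\eta)$ in Phase III. The mean number of special edges is $O(\Gamma)$. We correct $h_0$ near their endpoints.

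Fix integers $k<k'$. Call a special edge *good* if each of its endpoints $x\neq z$ satisfies two conditions:

- all non-special edges meeting $B_k(x)$ have length at most $k'$;
- neither $z$ nor an endpoint of another special edge lies within distance $4dk'$ of $x$.

Let $\phi_x$ maximize $2\phi(x)-\mathcal E(\phi)$ over functions supported in $B_k(x)$, with the energy taken over the non-special edges. Both $\phi_x(x)$ and the energy of $\phi_x$ equal the maximum, which we denote by $r_x^k$. The lattice edges give $0\le\phi_x\le k+1$. Put $\phi_z=0$ and $r_z^k=0$.

For each good edge $e=\{x,y\}$, with $\Delta_e=h_0(x)-h_0(y)$, add to $h_0$ the function
$$-\frac{\Delta_e}{1+r_x^k+r_y^k}\,(\phi_x-\phi_y).$$
Different corrections affect disjoint sets of edges, and none affects another special edge. On the non-special edges, the cross term between a correction and $h_0$ is $O(1/R)$. The edge $e$ and its correction together therefore cost
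$$\frac{\Delta_e^2}{1+r_x^k+r_y^k}+O(1/R).$$
A special edge that is not good costs $\Delta_e^2$.

It remains to take expectations. Given the weights, a pair $e=\{x,y\}$ is present independently of all other edges, with probability at most $(W_xW_y)^\alpha|x-y|^{-\alpha d}$. For all but a vanishing proportion of the pairs, the neighbourhoods of the endpoints other than $z$, with $e$ removed, converge in law to independent copies of a neighbourhood in $\mathcal G$.

The second condition for goodness then fails with probability $o(1)$. The first fails with a probability that vanishes as $k'\to\infty$. In $\mathcal G$, we have $r_x^k\uparrow r_x$ as $k\to\infty$. Since $\mathrm EW^\alpha<\infty$, we may pass to these limits under the expectation, and we obtain exactly the constants $b$ and $A$.

Summing over the pairs bounds the total mean energy by $\Gamma(\mathcal J_{\mathbb R^d}(\Phi)+3\eta)$ for large $v$. ∎

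## 5 Extremes of the sampled degrees

In this section $u\to\infty$ and $Nu^{-\beta}\to\infty$.

### 5.1 Random Walk (RW)

The walk moves to a uniformly chosen neighbour. It starts from its stationary law, which is proportional to $D_x$.

**Theorem 1.** *Let*
$$\rho(u)=c\,u^{-\kappa}\ell(u)^{\beta-1},\qquad c=\frac{\beta\,\nu^\kappa\operatorname{cap}(1)}{\kappa\,\mu}.$$
*Then*
$$\sup_{n\ge1}\big|\mathrm P_G(M_n\le u)-e^{-n\rho(u)}\big|\to0\quad\text{in probability.}$$

*Proof.* We first treat the hitting time $T_v$ of $H_v$, for $v\asymp u$. Put
$$c_*=\int_1^\infty\operatorname{cap}(t)\,\beta t^{-\beta-1}dt=\frac{\beta\operatorname{cap}(1)}{\kappa},\qquad \rho_0=c_*\Gamma v^{-\beta}=c_*v^{-\kappa}\ell(v)^{\beta-1}.$$
Fix $s>0$, and take $\lambda=s\rho_0/\mu$ and $H=H_v$ in Proposition 1. We shall prove that
$$\frac{\mathcal Q}{N\rho_0}\to\frac{s}{1+s}\quad\text{in probability.}\tag{8}$$

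*Upper bound.* Let $h_z$, with values in $[0,1]$, attain $\mathcal C_K(z)$. Put
$$f=m+(1-m)\max_{z\in H_v}h_z,\qquad m=\frac1{1+s}.$$
On an edge between two non-hubs, the squared increment of the maximum is at most the sum of the squared increments of the $h_z$. On an edge from a hub $z$ to a non-hub, it is at most the squared increment of $h_z$. Edges between hubs cost nothing. Hence $\mathcal E(f)\le(1-m)^2\sum_z\mathcal C_K(z)$.

The function $f$ equals $m$ outside a set of expected density $O(K^dVv^{-\beta})=o(1)$, and the degrees are uniformly integrable. Proposition 3 and dominated convergence in $t$ therefore give
$$\limsup\frac{\mathrm E\mathcal Q}{N\rho_0}\le(1-m)^2+sm^2=\frac s{1+s}.\tag{9}$$

*Lower bound.* Fix $M$. Place $(1+o(1))N/(Mv^\beta)$ disjoint equal cubes $\Lambda$ in the torus, each of volume asymptotic to $Mv^\beta$. Let $\mathcal Q_\Lambda$ be the minimum in Proposition 1 for the subgraph induced on $\Lambda$. These variables are independent and identically distributed, and $\mathcal Q\ge\sum_\Lambda\mathcal Q_\Lambda$.

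Let $f$ be the minimizer in one cube. It takes values in $[0,1]$. We have $\lambda\mu|\Lambda|\sim sc_*M\Gamma$, so comparison with the constant $1$ gives $\mathcal E_\Lambda(f)\le2sc_*M\Gamma$ with high probability. Apply Lemma 2 to $f^2$ and to the degrees, counting only edges shorter than a large constant. Together with Jensen's inequality, this shows that the mass term is at least $\Gamma(sc_*Mf_\Lambda^2-o_P(1))$.

The number of hubs in $\Lambda$ converges in law to a Poisson variable of mean $M$. The ratios $t_z=W_z/v$ are independent Pareto variables. Since $V\ll v^\beta$, the cubes $z+B$ around the hubs are, with high probability, disjoint and contained in $\Lambda$.

Proposition 2 applies in each of these cubes, with $z$ in the role of $*$. Indeed, conditioning the other weights to be at most $v$ changes their joint law in the cube by $O(Vv^{-\beta})$ in total variation. Inserting an ordinary node at the position of $z$ changes energies by $O_P(1)$.

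Now use Lemmas 6 and 7 and let $K\to\infty$. With $Z=\sum_{z\in H_v\cap\Lambda}\operatorname{cap}(t_z)$, we obtain
$$\frac{\mathcal Q_\Lambda}{\Gamma}\ge Z(1-f_\Lambda)^2+sc_*Mf_\Lambda^2-o_P(1)\ge\frac{Z\,sc_*M}{Z+sc_*M}-o_P(1).$$
The last fraction is bounded, so the law of large numbers applies over the cubes. The limit law of $Z$ is compound Poisson with mean $c_*M$, and under this law $Z/M\to c_*$ as $M\to\infty$. Hence $\mathcal Q/(N\rho_0)\ge s/(1+s)-o_P(1)$. Together with (9), this proves (8).

By Proposition 1, $\mathrm E_G(1+\lambda)^{-T_v}\to1/(1+s)$ in probability for each $s>0$. Thus the conditional law of $\rho_0T_v/\mu$ converges in probability to the standard exponential law. The distribution functions converge uniformly, because the limit is continuous.

*From weights to degrees.* Fix $\eta>0$ and put $v_\pm=(1\pm\eta)u/\nu$. Call $x$ *atypical* if $D_x>u$ and $W_x\le v_-$, or if $D_x\le u$ and $W_x>v_+$. Chernoff's bound and monotonicity in $W_x$ give
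$$\mathrm E[D_x;\ x\text{ atypical}]\le Ce^{-c_\eta u}.\tag{10}$$
By stationarity, with high probability the walk visits no atypical node in its first $u^{\beta+1}$ steps. This period is much longer than $1/\rho(u)$. So, with high probability, the first exceedance of $u$ occurs between $T_{v_-}$ and $T_{v_+}$. Let $\eta\to0$. ∎

### 5.2 Random Walk with Jumps (RWJ)

From $x$, this walk jumps to a uniform node with probability $\varepsilon/(D_x+\varepsilon)$, and otherwise makes an RW step [3]. It is the walk with conductances $\mathbf 1_{x\sim y}+\varepsilon/N$. Its energy is $\mathcal E(f)+\varepsilon\sum_x(f(x)-\bar f)^2$, where $\bar f$ is the average over the torus. Put
$$\overline F(u)=\frac{\beta\nu^\beta}{(\beta-1)\mu}\,u^{1-\beta},\qquad \varepsilon_c(u)=\big(u^{-\sigma}\ell(u)\big)^{a/(a-\sigma)}.$$
Proposition 4 below confirms that $\overline F$ is the marginal tail.

**Theorem 2.** *Suppose that $\varepsilon\to0$ and $\varepsilon/\varepsilon_c(u)\to\infty$. Then the stationary RWJ satisfies*
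$$\sup_{n\ge1}\big|\mathrm P_G(M_n\le u)-e^{-n\theta_\varepsilon\overline F(u)}\big|\to0\quad\text{in probability},$$
*where*
$$\theta_\varepsilon=\frac{\omega_d\,b^{1/a}}{\nu}\,\frac{\pi/a}{\sin(\pi/a)}\;\varepsilon^{1-1/a}.$$

*Proof.* For $v\asymp u$, use the scales
$$V_\varepsilon=v\varepsilon^{-1/a},\qquad R_\varepsilon=V_\varepsilon^{1/d},\qquad \Gamma_\varepsilon=\varepsilon V_\varepsilon=V_\varepsilon(v/V_\varepsilon)^a .$$
By (4), $\varepsilon_c(v)=\Gamma/V=(v/V)^a$. The assumptions therefore give $v\ll V_\varepsilon\ll V$ and $V_\varepsilon^{1-\sigma}\ell(v)=o(\Gamma_\varepsilon)$.

Let $\mathcal C$ be the minimum of $\mathcal E(h)+\varepsilon\sum_xh(x)^2$ over functions equal to one on $H_v$. Note that
$$\int_{\mathbb R^d}\frac{b\psi_t^a}{1+b\psi_t^a}=c_1t,\qquad c_1=\omega_db^{1/a}\frac{\pi/a}{\sin(\pi/a)}.\tag{11}$$
We claim that
$$\frac{\mathcal C}{N\rho_1}\to1\ \text{ in probability},\qquad \rho_1=\frac{c_1\beta}{\beta-1}\,\Gamma_\varepsilon v^{-\beta}.\tag{12}$$

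For the upper bound, repeat the construction of Proposition 3 at the scale $R_\varepsilon$, with $h_0=\Phi(\cdot/R_\varepsilon)$. By (3), the edges not incident with the hub now cost $o(\Gamma_\varepsilon)$. So only edges at the hub are declared special, and they are corrected as before if $\alpha<\beta$. The corrections change the new mass term by $O(\varepsilon\Gamma_\varepsilon)$ in mean.

The limiting mean cost, divided by $\Gamma_\varepsilon$, is thus at most $\int\big(\Phi^2+b\psi_t^a(1-\Phi)^2\big)$. The infimum of this integral over admissible $\Phi$ is (11). The linear cutoff again gives a dominating bound $Ct\Gamma_\varepsilon$. Taking the maximum over the hubs yields $\mathrm E\mathcal C\le(1+o(1))N\rho_1$.

For the lower bound, choose $v'\to\infty$ with $\varepsilon_c(v')=\varepsilon$. Let $V',R',\Gamma'$ be the scales (4) for $v'$. Then
$$v'=o(v),\qquad R'=o(R_\varepsilon),\qquad \Gamma'=\varepsilon V',\qquad v'/V'=v/V_\varepsilon .$$
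Surround each hub by a cube of side $KR_\varepsilon$. Discard the hubs whose cubes overlap; their expected proportion tends to zero. Tile each remaining cube, up to a negligible part, by cubes of side asymptotic to $R'$.

In a tile at $z+R_\varepsilon\xi$, the edges to $z$ dominate the marks of Proposition 2 at level $v'$, for any constant profile $\psi<\psi_{t_z}(\xi)$. We choose these constants from a fine finite grid. For a constant profile, $J_1(\psi)=b\psi^a$. If $h$ has average $m$ on the tile, the tile therefore contributes at least
$$\Gamma'\big(b\psi^a(1-m)^2+m^2-o_P(1)\big)\ge\Gamma'\Big(\frac{b\psi^a}{1+b\psi^a}-o_P(1)\Big).$$
The errors can be taken bounded, so they also tend to zero in mean. Sum over the tiles and apply the law of large numbers to the hubs. Then refine the grid and let $K\to\infty$. By (11), $\mathcal C\ge(1-o_P(1))N\rho_1$. This proves (12).

Now apply Proposition 1 to RWJ, with $\lambda=s\rho_1/\mu$. Any $f$ equal to one on $H_v$ has RWJ energy at least $(1-\bar f)^2\mathcal C$. By Lemma 2, the minimizer has mass term at least $N\rho_1(s\bar f^{\,2}-o_P(1))$.

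Conversely, let $h$ attain $\mathcal C$. Then $\sum h^2\le\mathcal C/\varepsilon=O_P(NV_\varepsilon v^{-\beta})=o_P(N)$. So the function $m+(1-m)h$ costs at most $N\rho_1((1-m)^2+sm^2+o_P(1))$.

Thus (8) holds with $\rho_1$ in place of $\rho_0$, and the proof ends as for Theorem 1. At $v=u/\nu$, the rate $\rho_1/\mu$ equals $\theta_\varepsilon\overline F(u)$. ∎

## 6 Applications to network sampling

### 6.1 Distribution of the maximum

With $c$ as in Theorem 1, put
$$u_n=(cn)^{1/\kappa}\Big(\frac{\log n}{\kappa}\Big)^{1/\beta}\ \text{ in Phase I},\qquad u_n=(cn)^{1/\kappa}\ \text{ in Phases II and III}.$$

**Corollary 1.** *If $n\to\infty$ and $u_n^\beta=o(N)$, then RW satisfies, for every $x>0$,*
$$\mathrm P_G(M_n\le xu_n)\to\exp(-x^{-\kappa})\quad\text{in probability.}$$

*Proof.* We have $n\rho(xu_n)\to x^{-\kappa}$, so Theorem 1 applies. ∎

The maxima of a crawl and its individual samples therefore have different tail indices, $\kappa$ and $\beta-1$.

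### 6.2 Extremal index and degree correlations

**Proposition 4.** *For RW, and for RWJ with $\varepsilon\to0$,*
$$\mathrm P_G(X_1>u)/\overline F(u)\to1,\qquad \mathrm P_G(X_2\le u\mid X_1>u)\to1$$
*in probability. The extremal index of RW at level $u$ is*
$$\theta(u)=\frac{\rho(u)}{\overline F(u)}\asymp u^{-\sigma(a-1)/(a-\sigma)}\ell(u)^{\beta-1},$$
*which tends to zero.*

*Proof.* By Section 3.1 and dominated convergence, $\mathrm E[|D_x-\nu W_x|;\,W_x>v]=o(v^{1-\beta})$. By the law of large numbers, $\sum_{x\in H_v}W_x\sim N\beta v^{1-\beta}/(\beta-1)$ in probability. With (10), this gives the first limit.

Since $\sum_yg(ww'/|y|^d)\le Cww'$, the mean number of edges inside $H_v$ is at most
$$CN\,\mathrm E[W;W>v]^2=O(Nv^{2-2\beta})=o(Nv^{1-\beta}).$$
From a node of degree above $u$, a jump has probability at most $\varepsilon/u$. With (10), this gives the second limit. The last assertion follows from Theorem 1 and (1). ∎

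**Remark 1.** The bivariate formula used in [1] would give EI equal to one here, so its mixing hypotheses cannot both hold. Exceedances do cluster, but they are almost never consecutive.

### 6.3 First hitting time and comparison of samplers

For each sampler below, the number of samples needed to see a degree above $u$ is asymptotically exponential. Its scale is as follows.

| Sampler | Order of the first hitting time |
|---|---|
| Independent uniform nodes | $u^{\beta}$ |
| RW | $u^{\kappa}\ell(u)^{1-\beta}$ |
| RWJ, $\varepsilon_c(u)\ll\varepsilon\ll1$ | $u^{\beta-1}\varepsilon^{-(1-1/a)}$ |

The last two expressions have the same order at $\varepsilon=\varepsilon_c(u)$. Since $\beta-1<\kappa<\beta$, RW beats uniform sampling by a power of $u$. Jumps gain a further power of $u$, even though they make up a vanishing fraction of the steps and leave the marginal tail unchanged.

For example, take $d=2$, $\beta=3/2$ and $\alpha>3/2$. The largest of $n$ sampled degrees has order $n^{2/3}$ under uniform sampling, and $n^{4/3}(\log n)^{2/3}$ under RW. A positive EI for RW would predict $n^2$.

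## 7 Conclusions

We have determined the law of the sampled maximum, and of the first hitting time of a large degree, for random walks on a spatial scale-free network. Both are governed by the capacity of a hub, which grows like the power $\beta-\kappa<1$ of its degree. As a result the EI vanishes, the Fréchet index changes, and rare jumps bring a polynomial gain.

The proofs do not cover the boundaries $\alpha=\beta$ and $a=1+2/d$, or the range $d\le2$ with $a\ge2$. They use the lattice edges, so the model with Poisson positions needs a further argument on the giant component. They also use reversibility, and we have not treated the PageRank sampler.

## Endnotes

$^{(a)}$ The symbols $o_P$ and $O_P$ refer to the randomness of the graph. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$, and $f\ll g$ if $f/g\to0$. Within proofs, $c$ and $C$ are positive constants that may change from line to line and may depend on parameters held fixed.
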